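# THE PRICE OF UNLEARNED ROUTING IN CAUSAL INFERENCE WITH PROBABILISTIC CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent probabilistic circuits for exact causal inference are built by drawing a random routing that enforces determinism and then fitting the weights. We determine how far a better routing, chosen in advance, can take this recipe. We construct causal models with $d$ binary confounders that differ only in how the confounders' values are named. Each has treatment effect $1/5$ and an exact circuit of size $O(d^2)$. Fix any $M$ architectures of size $S$ with the marginal determinism used for backdoor adjustment. On all but a $\delta$ fraction of the models, every choice of weights that fits at least as well as the uniform distribution estimates an effect of magnitude $O(\sqrt{\log(SM/\delta)/d})$. The threshold for recovering the effect is $\log(SM)=\Theta(d)$. The bound covers the diversity-preserving construction, even with a vtree learned from mutual information. Its source is a new inequality, tight in order: a deterministic architecture of size $S$ on $n$ bits sees only $O(n\log S)$ pairwise interactions. Weak determinism removes the barrier for our backdoor query, but not for a two-stage query. Finally, we show that for densities bounded above and below, parity routing approximately matches every layered deterministic architecture on average over the naming of values.

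## 1 INTRODUCTION

An identifiable causal effect is a functional of the observational distribution (Pearl, 2009). Probabilistic circuits (PCs) (Choi et al., 2020) can evaluate such functionals exactly, provided they satisfy suitable determinism properties. The answer is then exact for the fitted distribution, and its accuracy depends on what the circuit was able to learn.

Determinism is enforced through the *routing*, the sparsity pattern that connects sum nodes to products. Wang & Kwiatkowska (2023) draw it at random and learn the weights. Anonymous (2026), the starting point of this work, shows that those circuits can collapse the causal estimate to the observational conditional. That paper introduces weak marginal determinism, a diversity-preserving construction that repairs the collapse in its examples, and the T-ID algorithm for compiling identifiable queries. The new routing is still random, and T-ID leaves expressivity as an assumption.

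In this work, we ask whether any routing chosen in advance can discharge that assumption, at least for distributions that do have a small circuit with the required determinisms. The answer is negative, already for binary variables.

First, we prove a level-two inequality for deterministic circuits. An architecture of size $S$ sees $O(n\log S)$ of the $\binom n2$ pairwise interactions, whether or not it follows a vtree. Second, we use it to show that the collapse returns for every marginally deterministic architecture of size $2^{o(d)}$, on almost all members of an explicit family with $d$ confounders. It survives $2^{o(d)}$ restarts and any structure learner that ignores the names of values. Third, we show that weak determinism is exponentially stronger on this family: one fixed architecture of size $O(d^2)$ recovers every backdoor effect by maximum likelihood. For a two-stage query, the lower bound holds for weak determinism as well. Fourth, we identify the routing to use when value names carry no information. For layered deterministic circuits and bounded densities, parities do as well as any routing, up to a factor set by the density bounds, an additive error, and a polynomial increase in width.

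## 2 PRELIMINARIES

**Notation.** Variables take values in $\{\pm1\}$, and $\chi_A(\mathbf v)=\prod_{i\in A}v_i$. We write $U$ for the uniform distribution. Unmarked expectations, inner products and norms are those of $L^2(U)$, while $\|Q-U\|_1=\sum_{\mathbf v}|Q(\mathbf v)-U(\mathbf v)|$. Logarithms are natural, and $C,c>0$ are absolute constants that may change between occurrences.

**Definition 1** (Architecture). *An* architecture *$\mathcal A$ over $\mathbf V$ is a smooth, decomposable circuit without weights, with binary products and literal leaves $[V=b]$. Its size counts nodes and edges. A node $\alpha$ has scope $\phi(\alpha)$, and $\mathrm{supp}(\alpha)$ is its support under strictly positive weights. The* model *$\mathcal Q(\mathcal A)$ consists of the distributions given by non-negative weights that sum to one at each sum node.*

A Bernoulli leaf is a sum of two literals. We assume that the root has full support, since otherwise every positive distribution has expected log-likelihood $-\infty$.

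**Definition 2** (Determinism). *$\mathcal A$ is* $\mathbf D$-deterministic *if, at each sum node whose scope meets $\mathbf D$, the children's supports have pairwise disjoint projections on $\mathbf D$. It is* deterministic *if this holds for $\mathbf D=\mathbf V$. A weighted circuit is* weakly $\mathbf D$-deterministic *(Anonymous, 2026) if any two such children have disjoint projections or equal marginals on $\mathbf D$. The* weak model *$\mathcal Q_{\mathbf D}(\mathcal A)$ is the closure of the set of distributions given by strictly positive weights that make the circuit weakly $\mathbf D$-deterministic.*

These definitions describe a mask fixed before training. Creating determinism by deleting edges in response to the data counts as learning the routing.

**Definition 3** (Gain and recoding). *The* gain *of $Q$ on $P$ is $G_P(Q)=\mathbb E_P\log(Q/U)$, and $\Gamma_{\mathcal A}(P)=\max_{Q\in\mathcal Q(\mathcal A)}G_P(Q)$. The* recoding *of $P$ by a sign vector $\mathbf u$ is $P^{\mathbf u}(\mathbf v)=P(\mathbf u\odot\mathbf v)$, with $\odot$ the coordinatewise product.*

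### 2.1 Related Work

**The cost of determinism.** Deterministic circuits can be exponentially larger than decomposable ones, exactly (Bova et al., 2016; Choi & Darwiche, 2017) and approximately (Leland & Choi, 2025). Those results concern targets with no small deterministic circuit. Our targets have quadratic ones, so the obstruction is different.

**Learning with a fixed structure.** Random structures were popularized by Peharz et al. (2020). Maximum-likelihood weights of deterministic circuits have a closed form (Kisa et al., 2014), and Leland & Choi (2026) give tight sample bounds when the given structure contains the target. We study what happens when the structure is chosen without that knowledge. Lower bounds for non-adaptive statistical queries (Daniely & Feldman, 2019) and for detecting correlations with little memory (Dagan & Shamir, 2018) are close in spirit. Query bounds cannot yield our result, because $d-1$ fixed moments identify our models.

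**Fourier methods and linear sketches.** We use the level-one inequality of Chang (2002), in the entropic form of Impagliazzo et al. (2014). Kannan et al. (2016) and Hosseini et al. (2019) replace certain protocols for XOR functions by linear sketches, the latter through Chang's lemma. Section 6 carries that idea to circuits, where the sketches at all vtree nodes must be mutually consistent.

## 3 What a Fixed Routing Can See

In a deterministic architecture, an assignment $\mathbf v$ determines a *trace*. Starting at the root, follow both children of each product, and the unique child of each sum whose support contains $\mathbf v$. Let $R_\alpha$ and $R_e$ be the sets of assignments whose traces contain the node $\alpha$ and the edge $e$.

**Definition 4** (Visibility). *Let $\Pi$ be the orthogonal projection onto the mean-zero functions in the span of the indicators $1_{R_e}$ of sum edges. The* visibility *of a set $A$ of variables is $\lambda(A)=\|\Pi\chi_A\|^2\in[0,1]$.*

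This projection controls everything that the weights can learn from a bounded density.

**Proposition 5** (Gain as a projection). *Let $\mathcal A$ be deterministic, and let $\rho=P/U$ take values in $[\rho_-,\rho_+]$ with $\rho_->0$. Then*
$$\frac{\|\Pi\rho\|^2}{2\rho_+}\le\Gamma_{\mathcal A}(P)\le\frac{\|\Pi\rho\|^2}{2\rho_-}.$$
*If $Q\in\mathcal Q(\mathcal A)$ has $G_P(Q)\ge-\eta$ with $\eta\ge0$, then $\|Q-U\|_1\le2\sqrt{2(\Gamma_{\mathcal A}(P)+\eta)}$.*

The proof is given in Appendix A. Counting dimensions gives $\sum_A\lambda(A)\le S$, which would allow a quadratic-size circuit to see every pair. The truth is much more restrictive.

**Theorem 6** (Level-two inequality). *For every deterministic architecture of size $S$ on $n\ge2$ variables, and every $B\subseteq\mathbf V$,*
$$\sum_{\{i,j\}\subseteq\mathbf V\setminus B}\lambda(B\cup\{i,j\})\le2(|B|+6)\,n\log S.$$

Appendix B contains the proof. For $B=\emptyset$ the order is tight: a product of complete decision trees on blocks of $k\ge2$ variables has size $O(n2^k)$ and sees $\Omega(nk)$ pairs fully. A graph of treewidth $k$ has at most $nk$ edges. Theorem 6 extends this count to all deterministic circuits, including those with context-specific structure and unbounded treewidth.

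Determinism is essential. A mixture with one component for each pair has size $O(n^3)$, and its model contains every distribution in which a single pair is dependent.

## 4 The Collapse of Causal Estimates Under Unlearned Routing

We consider the backdoor diagram $\mathbf Z\to X$, $\mathbf Z\to Y$, $X\to Y$, with $\mathbf Z=(Z_1,\dots,Z_d)$ and $d\ge7$. Confounding acts through a single score.

**Definition 7** (The models $P_{\mathbf u}$). *For $\mathbf u\in\{\pm1\}^d$, let $\mathbf Z$ be uniform and put*
$$t=\frac{\mathbf u\cdot\mathbf z}{\sqrt d},\qquad r(t)=\frac{\cos2t-m_d}{1+m_d},\qquad m_d=\cos^d\!\Big(\frac2{\sqrt d}\Big),\qquad\omega=\mathbb E\,r(t)^2.$$
*With independent exogenous noises, draw $X$ and $Y$ so that*
$$\mathbb E[X\mid\mathbf z]=\tfrac45\,r(t),\qquad\mathbb E[Y\mid x,\mathbf z]=\frac x5-\frac{r(t)}{4\omega}.$$

Appendix C checks that these are valid mechanisms. Propensities lie in $[0.1,0.9]$, and treatment raises the probability of $Y=1$ by exactly $1/5$ in every stratum. Confounding hides the effect, so that $X$ and $Y$ are marginally independent. The models are recodings of one another. A fitted distribution $Q$ yields the estimate
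$$\tau(Q)=\sum_{\mathbf z}Q(\mathbf z)\big[Q(Y{=}1\mid X{=}1,\mathbf z)-Q(Y{=}1\mid X{=}{-1},\mathbf z)\big].$$

We also consider a *two-stage query*. Append a second treatment $X'$ and a second outcome $Y'$, and give T-ID the complete DAG on the order $Z_1,\dots,Z_d,X,Y,X',Y'$. It returns
$$P(y,y'\mid\mathrm{do}(x,x'))=\sum_{\mathbf z}P(\mathbf z)\,P(y\mid x,\mathbf z)\,P(y'\mid\mathbf z,x,y,x').$$
No d-separation simplifies the last factor, so T-ID requires weak determinism on all variables except $Y'$. Summing out $y'$ gives the same estimate $\tau(Q)$ for the effect on $Y$. In this setting we extend $P_{\mathbf u}$ by making $X'$ and $Y'$ independent fair coins.

**Proposition 8** (The models are easy). *Each $P_{\mathbf u}$ has an exact circuit of size $O(d^2)$ that is $\mathbf D$-deterministic for every prefix $\mathbf D$ of the variable order. A routing for it can be found with probability $1-\delta$, in polynomial time, from $O(d^2\log(d/\delta))$ samples.*

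Our main result says that fitting weights cannot replace this step.

**Theorem 9** (Collapse). *Let $\mathcal A_1,\dots,\mathcal A_M$ have size at most $S$. Define $\mathcal Q$ in either of two settings.*

*(i) Backdoor: each $\mathcal A_k$ is $(\{X\}\cup\mathbf Z)$-deterministic, and $\mathcal Q=\bigcup_k\mathcal Q(\mathcal A_k)$.*

*(ii) Two-stage: the $\mathcal A_k$ are arbitrary, and $\mathcal Q=\bigcup_k\mathcal Q_{\mathbf D}(\mathcal A_k)$, where $\mathbf D$ contains all variables except $Y'$.*

*Let $\delta\in(0,1)$ and $\varepsilon=C\log(SM/\delta)/d$. For all but a $\delta$ fraction of the vectors $\mathbf u$, every $Q\in\mathcal Q$ satisfies $G_{P_{\mathbf u}}(Q)\le\varepsilon$. For the same $\mathbf u$, every $Q\in\mathcal Q$ and every $\eta\ge0$,*
$$G_{P_{\mathbf u}}(Q)\ge-\eta\quad\Longrightarrow\quad|\tau(Q)|\le4\sqrt{2(\varepsilon+\eta)}.$$

The theorem does not depend on the training algorithm or the sample size. Its only demand on the weights is that their expected log-likelihood be within $\eta$ of that of the uniform distribution. Under that demand, with $\eta\le1/6400$, estimating the effect to error below $1/10$ on more than half of the models requires $SM\ge2^{\Omega(d)}$.

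The structure may even depend on the data. Call a structure learner *coding-blind* if the law of its output is unchanged when the confounders are recoded. Any learner that uses only the causal diagram, independent randomness, and empirical entropies of sets of variables is coding-blind.

**Corollary 10** (Coding-blind learners). *Suppose a coding-blind learner outputs $M$ architectures of size at most $S$, in either setting of Theorem 9, with $SM=2^{o(d)}$. For each $d$ there is a $\mathbf u$ for which, with probability $1-o(1)$, every $Q\in\mathcal Q$ of gain at least $-o(1)$ has $\tau(Q)=o(1)$. This includes the diversity-preserving construction for backdoor adjustment with any node budget $2^{o(d)}$, on a fixed vtree or one learned from pairwise mutual information (Liang et al., 2017).*

The estimate thus converges to the unadjusted contrast, which is the failure that diversity was introduced to prevent. Both the exponent and the bound on the gain have the right order.

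**Proposition 11** (Tightness). *In both settings, $\mathcal Q$ can contain every $P_{\mathbf u}$ with $M=1$ and $S=O(2^d)$, or with $M=2^d$ and $S=O(d^2)$. In setting (i), for each $2\le k\le d$, one architecture of size $O(d2^k)$ attains gain at least $ck/d$ on every $P_{\mathbf u}$.*

For large $d$ and $d^2\le S\le2^d$, the best median gain of a single architecture in setting (i) is therefore $\Theta(\log S/d)$.

## 5 Routing Via Weak Determinism

Setting (i) assumes marginal determinism in the strict sense. The diversity-preserving construction uses the weak notion there only to mix distributions of $Y$, which adds nothing for a binary outcome. The weak notion allows more. Children with equal marginals can lead to different states, so the weights can choose the routing on the way to $Y$.

Define $\mathcal W_d$ with a node $N_{i,s}$ for each $0\le i\le d$ and $s\in\{-i,-i+2,\dots,i\}$. The root is $N_{0,0}$. For $i<d$, the node $N_{i,s}$ sums the four products
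$$[Z_{i+1}=z]\times N_{i+1,s+b},\qquad z,b\in\{\pm1\}.$$
The node $N_{d,s}$ sums, over $x$, the product of $[X=x]$ with a separate Bernoulli node for $Y$.

**Proposition 12** (Weak determinism escapes the backdoor bound). *The architecture $\mathcal W_d$ has size $O(d^2)$. For every $\mathbf u$, every maximizer $Q$ of $G_{P_{\mathbf u}}$ over $\mathcal Q_{\{X\}\cup\mathbf Z}(\mathcal W_d)$ satisfies $\tau(Q)=1/5$.*

With Theorem 9(i), this separates fixed weakly deterministic architectures exponentially from fixed marginally deterministic ones. Theorem 9(ii) marks the limit of the escape: it disappears once a later factor conditions on $Y$.

## 6 Parity Routing

The preceding sections concern one family. We now describe what a fixed routing can achieve on an arbitrary bounded density.

An architecture is *layered* on a vtree with single-variable leaves if it has sum nodes of scope $\phi(m)$ at each vtree node $m$, with one at the root. Their children are literals if $m$ is a leaf, and otherwise products of a sum node at $m_l$ and one at $m_r$. Its *width* is the largest number of sum nodes at a vtree node.

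We regard sets of variables as vectors over $\mathbb F_2$. The *value* of an assignment on a subspace lists its parities $\chi_B$ for all $B$ in that subspace.

**Definition 13** (Parity architecture). *Choose for each $m$ a subspace $I_m$ of subsets of $\phi(m)$ and a subspace $O_m$ of subsets of $\mathbf V\setminus\phi(m)$. Both are trivial at the root, and*
$$I_m\subseteq I_{m_l}\oplus I_{m_r},\qquad O_{m_l}\subseteq O_m\oplus I_{m_r},\qquad O_{m_r}\subseteq O_m\oplus I_{m_l}.$$
*The sum nodes at $m$ are pairs $(o,i)$ of a* group *$o$, a value on $O_m$, and a* position *$i$, a value on $I_m$. At a leaf, $(o,i)$ sums the literals consistent with $i$. Elsewhere it has one product for each pair $(i_l,i_r)$ consistent with $i$. This product multiplies $(o_l,i_l)$ and $(o_r,i_r)$, where $o_l$ is determined by $(o,i_r)$ and $o_r$ by $(o,i_l)$.*

By induction, the support of $(o,i)$ is the set of assignments with position $i$, so the architecture is deterministic. Recoding only permutes its nodes and leaves its optimal gain unchanged. Groups and positions play the same roles as in Anonymous (2026), except that a child's group may also depend on its parent's group.

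**Theorem 14** (Parities suffice). *Let $\mathcal A$ be a layered deterministic architecture of width $W$, and let $0<\epsilon\le1$. There is a parity architecture $\mathcal L$ on the same vtree, of width at most $W^{3/\epsilon}$, that gives visibility $1$ to every set with visibility at least $\epsilon$ in $\mathcal A$. Consequently, for every $P$ with $0<\rho_-\le P/U\le\rho_+$ and a uniform recoding $\mathbf u$ of all variables,*
$$\mathbb E_{\mathbf u}\,\Gamma_{\mathcal A}(P^{\mathbf u})\le\frac{\rho_+}{\rho_-}\Big(\Gamma_{\mathcal L}(P)+\epsilon\,\mathrm{KL}(P\|U)\Big).$$

The proof is given in Appendix D. Consider a sequence of distributions whose densities are bounded above and below by constants. Some layered deterministic architecture of polynomial size has non-vanishing average gain on their recodings if and only if some parity architecture of polynomial size has non-vanishing gain on the distributions themselves.

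## 7 Limitations and Conclusion

Our results concern binary variables and are asymptotic. The constants are not optimized, and we report no experiments. The confounding in Definition 7 is an even function of the score, and Theorem 9 makes no claim about monotone confounding. Its bound on the gain is tight, but the rate of its bound on $\tau$ may not be. Proposition 12 concerns global maximizers and does not show that EM finds them. Theorem 14 requires a layered circuit and a bounded density.

Within these limits, diversity and polynomial scale do not make a fixed deterministic architecture a general causal inference engine. There are targets with quadratic circuits and easily learned routings on which every unlearned routing needs exponential size. Future work includes learning routings under the determinisms that T-ID requires, and training the weakly deterministic routings of Section 5.

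## A Traces and Likelihood

Throughout this appendix, $\mathcal A$ is deterministic. Decomposability makes each trace a tree, and $Q(\mathbf v)$ is the product of the weights on the trace of $\mathbf v$. Each $R_\alpha$ and $R_e$ is nonempty: take a path from the root, and an assignment in the supports of its endpoint and of all product siblings along it.

For a sum node $\alpha$, define
$$\Delta_\alpha f=\sum_{e\text{ out of }\alpha}\big(\mathbb E[f\mid R_e]-\mathbb E[f\mid R_\alpha]\big)1_{R_e}.$$

**Lemma 15** (Structure of traces).

*(a) $R_\alpha=K_\alpha\times\mathrm{supp}(\alpha)$ for a set $K_\alpha$ of assignments outside $\phi(\alpha)$. On $R_\alpha$, the part of the trace below $\alpha$ depends only on the inside coordinates, and the rest only on the outside coordinates. For a sum edge $e=(\alpha,\beta)$, we have $R_e=K_\alpha\times\mathrm{supp}(\beta)$.*

*(b) The weights $U(R_e\mid R_\alpha)$ represent $U$.*

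*(c) The $\Delta_\alpha$ are orthogonal projections with mutually orthogonal ranges, and $\Pi=\sum_\alpha\Delta_\alpha$.*

*Proof.* (a) Take $\mathbf v\in R_\alpha$ and replace its inside coordinates by any element of $\mathrm{supp}(\alpha)$. Product siblings along the path to $\alpha$ have scopes disjoint from $\phi(\alpha)$, so every node of the path still has the assignment in its support. By determinism, the new trace contains the same path and the same sibling subtrees. The claims follow.

(b) By (a), these weights equal $|\mathrm{supp}(\beta)|/|\mathrm{supp}(\alpha)|$. By induction, they make each node uniform on its support.

(c) The sets $R_e$ partition $R_\alpha$. Hence $\Delta_\alpha$ projects onto the mean-zero combinations of their indicators.

To sample from $U$, let the sum nodes choose edges independently with the weights of (b), in a topological order with parents first. A function in the range of $\Delta_\alpha$ is the indicator that $\alpha$ is reached, times a mean-zero function of the choice at $\alpha$. That indicator depends only on earlier choices. The function is therefore orthogonal to every function of earlier choices, and in particular to the earlier ranges.

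Finally, $1_{R_e}-U(R_e\mid R_\alpha)1_{R_\alpha}$ lies in the range of $\Delta_\alpha$, and each non-root $1_{R_\alpha}$ is the sum of the indicators of its incoming edges. By induction from the root, the constants and these ranges span all the indicators. □

*Proof of Proposition 5.* Let $\hat P$ have weights $P(R_e\mid R_\alpha)$. Induction from the root gives $\hat P(R_e)=P(R_e)$ for every edge. A zero weight gives gain $-\infty$. For positive weights, $\log(Q/U)$ is a linear combination of the $1_{R_e}$. We thus obtain the usual Pythagorean identity (Csiszár, 1975):
$$G_P(Q)=G_{\hat P}(Q)=\mathrm{KL}(\hat P\|U)-\mathrm{KL}(\hat P\|Q).$$
So $\Gamma:=\Gamma_{\mathcal A}(P)=\mathrm{KL}(\hat P\|U)$, and $G_P(Q)\ge-\eta$ implies $\mathrm{KL}(\hat P\|Q)\le\Gamma+\eta$. Applying Pinsker's inequality to both divergences gives the bound on $\|Q-U\|_1$.

Put $\rho_e=\mathbb E[\rho\mid R_e]$, $\rho_\alpha=\mathbb E[\rho\mid R_\alpha]$ and $\psi(s)=s\log s$. Then
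$$\Gamma=\sum_{\text{sum nodes }\alpha}U(R_\alpha)\Big[\sum_eU(R_e\mid R_\alpha)\psi(\rho_e)-\psi(\rho_\alpha)\Big].$$
Since $\psi''(s)=1/s$, the term for $\alpha$ lies between $\|\Delta_\alpha\rho\|^2/(2\rho_+)$ and $\|\Delta_\alpha\rho\|^2/(2\rho_-)$. Sum these bounds using Lemma 15(c). □

## B Proof of the Level-Two Inequality

**Lemma 16** (Level-one inequality; Chang, 2002). *If $B_1,\dots,B_k$ are linearly independent and $R\ne\emptyset$, then $\sum_j\mathbb E[\chi_{B_j}\mid R]^2\le2\log(1/U(R))$.*

*Proof.* The characters are independent uniform signs under $U$. Hence $\log(1/U(R))=\mathrm{KL}(U(\cdot\mid R)\|U)$ is at least the sum of their individual divergences. By Pinsker's inequality, the $j$-th divergence is at least $\mathbb E[\chi_{B_j}\mid R]^2/2$. □

**Lemma 17** (Splits of a tree). *Let $L>0$. In a binary tree with $n$ leaves, let $a,b$ be the leaf counts of the two subtrees of an internal node. The sum of $\min(a,L)\min(b,L)$ over internal nodes is at most $\frac32Ln$.*

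*Proof.* Set $g(s)=s^2/2$ for $s\le L$, and $g(s)=\frac32Ls-L^2$ for $s\ge L$. Then $0\le g(s)\le\frac32Ls$, so by induction it suffices to show
$$g(a+b)\ge g(a)+g(b)+\min(a,L)\min(b,L).$$
Equality holds if $a+b\le L$ or if $a,b\ge L$. If $a,b\le L\le a+b$, the difference between the two sides is $(a+b-L)(2L-a-b)/2\ge0$. If $a\le L\le b$, it is $a(L-a)/2\ge0$. □

**Proof idea.** A sum node can see an interaction through the assignments that reach it or through the supports of its children. Lemma 16 limits both. What remains is charged to the product node that separates the pair.

*Proof of Theorem 6.* For a node $\alpha$, put
$$\mu_\alpha(A)=\mathbb E[\chi_{A\cap\phi(\alpha)}\mid\mathrm{supp}(\alpha)],\qquad\kappa_\alpha(A)=\mathbb E[\chi_{A\setminus\phi(\alpha)}\mid K_\alpha].$$
For a sum node, let
$$q_\alpha(A)=\sum_{e=(\alpha,\beta)}U(R_e\mid R_\alpha)\mu_\beta(A)^2-\mu_\alpha(A)^2\in[0,1].$$
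This variance depends only on $A\cap\phi(\alpha)$, and vanishes if that set is empty. Lemma 15 gives
$$\lambda(A)=\sum_{\text{sum nodes }\alpha}U(R_\alpha)\,\kappa_\alpha(A)^2\,q_\alpha(A).\tag1$$

In a random trace, follow the path from the root to the literal of a variable $j$. At a product, $\mu(A)^2$ cannot decrease, because the parent's mean is the product of its children's means. At a sum node $\alpha$, its expected increment is $q_\alpha(A)$. Telescoping gives
$$\sum_{\alpha:\,j\in\phi(\alpha)}U(R_\alpha)q_\alpha(A)\le1.\tag2$$
Stopping instead at the product that separates $i$ from $j$ gives
$$\sum_{\alpha:\,i,j\in\phi(\alpha)}U(R_\alpha)q_\alpha(A)\le\sum_{\pi\text{ separates }i,j}U(R_\pi)\,\mu_\pi(A)^2.\tag3$$

Call a node *heavy* if $U(R_\alpha)\ge1/(nS)$, and put $L=2\log(nS)$. For a heavy node, $K_\alpha$ has density at least $1/(nS)$ in its own cube. The same holds for the supports of the children of a heavy product. We sum (1) over $A=B\cup\{i,j\}$ and distinguish four contributions.

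*Heavy sum nodes containing neither $i$ nor $j$.* Here $q_\alpha(A)=q_\alpha(B)$. For fixed $j$, the sets $A\setminus\phi(\alpha)$ are linearly independent as $i$ varies. By Lemma 16, the sum of $\kappa_\alpha(A)^2$ over unordered pairs is at most $nL/2$. Applying (2) to each element of $B$ gives $\sum_\alpha U(R_\alpha)q_\alpha(B)\le|B|$. The contribution is at most $|B|nL/2$.

*Heavy sum nodes containing exactly one of them, say $j$.* Here $q_\alpha(A)=q_\alpha(B\cup\{j\})$, and $\sum_i\kappa_\alpha(A)^2\le L$ by Lemma 16. By (2), the contribution is at most $nL$.

*Sum nodes containing both.* Use $\kappa_\alpha^2\le1$ and (3). For a heavy product $\pi$ with children $\beta,\beta'$, Lemma 16 bounds the sum of $\mu_\pi(A)^2$ over the pairs it separates:
$$\sum_{i\in\phi(\beta)\setminus B}\mu_\beta(B\cup\{i\})^2\sum_{j\in\phi(\beta')\setminus B}\mu_{\beta'}(B\cup\{j\})^2\le\min(|\phi(\beta)|,L)\min(|\phi(\beta')|,L).$$
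Summing with weights $U(R_\pi)$ is an expectation over traces. The products of a trace form a binary tree with $n$ leaves, so heavy products contribute at most $\frac32nL$ by Lemma 17.

*Light nodes.* It remains to count light sum nodes in the first two cases and light products in the third. There are at most $S$ of them, and each contributes at most $1/(nS)$ per pair. Their total is at most $n/2\le nL/2$.

The four contributions sum to at most $(|B|+6)nL/2$. Since $S\ge n$, we have $L\le4\log S$. □

## C Proofs for the Causal Models

### C.1 The models and their small circuits

We have $\mathbb E\cos2t=m_d\in(0,e^{-2}]$. Also $\mathbb E\cos^22t=(1+\cos^d(4/\sqrt d))/2\ge1/2$, because $d\ge7$. Hence $|r|\le1$, $\mathbb Er=0$, and
$$1\ge\omega\ge\frac{1/2-e^{-4}}{(1+e^{-2})^2}>\frac13.$$
Both conditional means in Definition 7 therefore have magnitude at most $19/20$. The density $\rho_{\mathbf u}=P_{\mathbf u}/U$ lies in $[1/100,4]$. Expanding $(1+\frac45xr)(1+\frac15xy-\frac1{4\omega}yr)$ gives
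$$\rho_{\mathbf u}=1+x\cdot\tfrac45r+y\cdot\big(\tfrac4{25}-\tfrac1{4\omega}\big)r+xy\cdot\tfrac15\big(1-\tfrac{r^2}{\omega}\big).\tag4$$
The three coefficient functions are even in $t$ and have mean zero. Their first two derivatives are bounded by an absolute constant.

With $\theta=2/\sqrt d$, independence of the $Z_i$ gives, for $i\ne j$,
$$\mathbb E_{P_{\mathbf u}}[XZ_iZ_j]=-\frac45\,\frac{\sin^2\theta\,\cos^{d-2}\theta}{1+m_d}\,u_iu_j.\tag5$$
This has magnitude at least $c/d$, since $\cos^d\theta\ge(1-2/d)^d\ge c$.

*Proof of Proposition 8.* Branch on the variables in order, and merge nodes after $Z_i$ when they have the same partial sum $\sum_{j\le i}u_jz_j$. After $Z_d$, this sum determines the law of the remaining variables. The circuit has size $O(d^2)$. Each sum node branches on the first variable of its scope, which gives determinism for every prefix.

By (5) and Hoeffding's inequality, $O(d^2\log(d/\delta))$ samples reveal all the signs $u_1u_j$ with probability $1-\delta$. This suffices because $P_{\mathbf u}=P_{-\mathbf u}$. □

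### C.2 The lower bound

**Lemma 18** (Reduction to determinism). *In setting (i), each $\mathcal Q(\mathcal A_k)$ is contained in the model of one deterministic architecture of size $O(S)$. In setting (ii), the same holds for the $\mathbf D$-marginals of $\mathcal Q_{\mathbf D}(\mathcal A_k)$.*

*Proof.* In (i), every sum node whose scope meets $\{X\}\cup\mathbf Z$ is already deterministic. Replace the children of each sum node of scope $\{Y\}$ by the literals in its support.

In (ii), suppose the weak model is nonempty. Then, at each sum node meeting $\mathbf D$, the projected supports of the children are equal or disjoint. The resulting classes do not depend on the positive weights, and children in one class have the same $\mathbf D$-marginal. Keep one fixed representative of each class and give it the total weight of the class. Delete the nodes of scope $\{Y'\}$, and contract products left with one child. The result is deterministic and computes the $\mathbf D$-marginal. Its model is compact, so it also contains the limits. □

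**Lemma 19** (Small projection). *Fix a deterministic architecture of size $S$ on $\mathbf Z\cup\{X,Y\}$ or on $\mathbf Z\cup\{X,Y,X'\}$. For $\delta\in(0,1)$ and uniform $\mathbf u$, with probability at least $1-\delta$,*
$$\|\Pi\rho_{\mathbf u}\|^2\le C\log(S/\delta)/d.$$

*Proof.* *The mean.* Consider one of the three non-constant terms $\chi_T\,g(t)$ of (4), where $T\subseteq\{X,Y\}$. By symmetry,
$$g(t)=\sum_{A\subseteq\mathbf Z}\hat g_{|A|}\,\chi_A(\mathbf u)\chi_A(\mathbf z).$$
Here $\hat g_0=\hat g_1=0$, because $g$ is centered and even. Orthogonality of the $\chi_A(\mathbf u)$ gives
$$\mathbb E_{\mathbf u}\|\Pi(\chi_Tg)\|^2=\sum_A\hat g_{|A|}^2\,\lambda(A\cup T).$$

For $2\le k\le d/2$, generate a uniform $k$-set $A$ by choosing a $(k-2)$-set $A'$ and then one of at least $d^2/8$ remaining pairs. Apply Theorem 6 with $B=A'\cup T$, so that $|B|\le k$ and $n\le2d$. It shows that the average of $\lambda(A\cup T)$ is at most $128k\log S/d$. For $k>d/2$, the same bound follows from $\lambda\le1$.

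Flipping one coordinate of $\mathbf z$ changes $t$ by $2/\sqrt d$. By Parseval's identity,
$$\sum_A|A|\,\hat g_{|A|}^2=\frac14\sum_{i=1}^d\mathbb E\big(g-g\circ\mathrm{flip}_i\big)^2\le\sup|g'|^2\le C.$$
Combining the three terms, $F(\mathbf u):=\|\Pi\rho_{\mathbf u}\|$ satisfies $\mathbb E_{\mathbf u}F^2\le C\log S/d$.

*Concentration.* Fix $\mathbf u$ with $F(\mathbf u)>0$, and set $h=\Pi\rho_{\mathbf u}/F(\mathbf u)$. For every $\mathbf u'$,
$$F(\mathbf u)-F(\mathbf u')\le\langle h,\rho_{\mathbf u}-\rho_{\mathbf u'}\rangle.$$
Let $J$ be the set of coordinates where $\mathbf u$ and $\mathbf u'$ differ. The score changes by $\zeta=-2d^{-1/2}\sum_{i\in J}u_iz_i$, and the fourth moment of a sum of signs gives $\|\zeta^2\|\le4\sqrt3\,|J|/d$. Let $\rho'_{\mathbf u}$ be the derivative of (4) in $t$. Taylor's theorem yields
$$F(\mathbf u)-F(\mathbf u')\le\sum_{i\in J}c_i(\mathbf u),\qquad c_i(\mathbf u)=\frac2{\sqrt d}\big|\langle h\rho'_{\mathbf u},z_i\rangle\big|+\frac Cd.$$
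By Bessel's inequality, $\sum_ic_i(\mathbf u)^2\le C/d$.

The convex distance inequality (Talagrand, 1995) states that $\Pr(E)\Pr(d_T(\mathbf u,E)\ge s)\le e^{-s^2/4}$ for $E\subseteq\{\pm1\}^d$, where
$$d_T(\mathbf u,E)=\sup_{a\ge0,\ \sum_i a_i^2\le1}\ \min_{\mathbf u'\in E}\ \sum_{i:\,u_i\ne u_i'}a_i.$$
Take $E=\{F^2\le2\,\mathbb E_{\mathbf u}F^2\}$, which has probability at least $1/2$. The bound above shows that
$$F(\mathbf u)\le\sqrt{2\,\mathbb E_{\mathbf u}F^2}+C\,d_T(\mathbf u,E)/\sqrt d.$$
Choosing $s^2=4\log(2/\delta)$ completes the proof. □

*Proof of Theorem 9.* In setting (ii), $Y'$ is an independent fair coin, so by Jensen's inequality the gain of $Q$ is at most the gain of its $\mathbf D$-marginal. By Lemma 18, it suffices in both settings to consider $M$ deterministic architectures of size $O(S)$.

Apply Lemma 19 to each of them with failure probability $\delta/M$. Proposition 5, with $\rho_-=1/100$, bounds all their gains by $\varepsilon$. It also shows that gain at least $-\eta$ forces the marginal of $Q$ on $(X,Y,\mathbf Z)$ to satisfy $\|Q-U\|_1\le2\sqrt{2(\varepsilon+\eta)}$.

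For each $x$, we have $Q(\mathbf z)\le2Q(x,\mathbf z)+|Q(X{=}1,\mathbf z)-Q(X{=}{-1},\mathbf z)|$. Therefore
$$\begin{aligned}|\tau(Q)|&\le\sum_{x,\mathbf z}Q(\mathbf z)\,\big|Q(Y{=}1\mid x,\mathbf z)-\tfrac12\big|\\&\le\sum_{x,\mathbf z}|Q(x,Y{=}1,\mathbf z)-Q(x,Y{=}{-1},\mathbf z)|+\sum_{\mathbf z}|Q(X{=}1,\mathbf z)-Q(X{=}{-1},\mathbf z)|\\&\le2\|Q-U\|_1.\qquad\square\end{aligned}$$

*Proof of Corollary 10.* Draw $\mathbf u$ uniformly. The learner's output has the same law for every $\mathbf u$, so it is independent of $\mathbf u$. Apply Theorem 9 conditionally on that output, with $\delta=1/d$, and fix a $\mathbf u$ by averaging. The theorem holds for all weights simultaneously, so their dependence on the data is harmless.

The construction of Anonymous (2026, Definition 18) draws its routing independently of the data, and pairwise mutual information is invariant under recoding. With budget $N$, its size is $d\,N^{O(1)}$. It remains to place it in setting (i).

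For backdoor adjustment, the only unconstrained vtree node is the leaf $Y$. In synthesizing and pseudo-mixing layers, the children of a sum node have disjoint supports on the constrained variables (Anonymous, 2026, proof of Theorem 21). In the mixing layer above $Y$, two children are either disjoint in this sense or share their constrained factor. Collect those that share a factor into one product, whose other factor is a sum over their $Y$ nodes. This gives a $(\{X\}\cup\mathbf Z)$-deterministic architecture, larger by at most a constant factor, that represents all the original distributions. □

### C.3 The constructions

*Proof of Proposition 11.* The complete decision tree in the variable order has size $O(2^d)$ and represents every distribution. The $2^d$ architectures of Proposition 8 give the second option.

For the last claim, branch on $X$ at the root. In each branch, multiply a Bernoulli node for $Y$ with complete decision trees on blocks of $k$ confounders, plus one smaller block if needed. The size is $O(d2^k)$. For each of the at least $dk/8$ pairs within a block, $xz_iz_j$ lies in the range of $\Pi$. By (5), $\|\Pi\rho_{\mathbf u}\|^2\ge ck/d$, and Proposition 5 applies. □

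*Proof of Proposition 12.* Two adjacent nodes $N_{i+1,s-1}$ and $N_{i+1,s+1}$ occur under $N_{i,s}$ with the same literal. Both have full support, so weak determinism forces their marginals on $\{X\}\cup\mathbf Z$ to agree. All nodes of a layer therefore share one marginal. By induction from the last layer, every member of the weak model has a fully factorized marginal on $\{X\}\cup\mathbf Z$.

The expected log-likelihood is
$$\mathbb E_{P_{\mathbf u}}\log Q(X,\mathbf Z)+\mathbb E_{P_{\mathbf u}}\log Q(Y\mid X,\mathbf Z).$$
Each single variable is uniform under $P_{\mathbf u}$. Among factorized marginals, the first term is therefore uniquely maximized by the uniform one. The second term is uniquely maximized by the true conditional.

Both maxima can be attained together. Give the edge $(z,b)$ out of $N_{i,s}$ the weight $\frac12\vartheta_{i+1}(b\mid z)$, for any positive conditional distribution $\vartheta_{i+1}$, and give both values of $X$ weight $\frac12$. All these circuits are weakly deterministic with uniform marginal. Let $\vartheta_i(b\mid z)$ tend to the indicator of $b=u_iz$. The final state is then $\mathbf u\cdot\mathbf z$, and the Bernoulli nodes can be set to the true conditional.

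Every maximizer thus has the true $Q(\mathbf z)$ and the true $Q(y\mid x,\mathbf z)$, so $\tau(Q)=1/5$. □

## D Proof of the Parity Theorem

**Proof idea.** A visible parity must be predictable from the active node on at least one side of every vtree cut. The predictable parities span small subspaces, and these subspaces fit together across layers.

*Proof of Theorem 14.* A uniform assignment has exactly one sum node $N_m$ at $m$ in its trace. With the notation of Appendix B, put
$$a_m(A)=\mathbb E\,\mu_{N_m}(A)^2,\qquad b_m(A)=\mathbb E\,\kappa_{N_m}(A)^2.$$
These depend only on $A\cap\phi(m)$ and $A\setminus\phi(m)$, respectively.

*Visibility across a cut.* Define
$$\xi=\big(\chi_{A\cap\phi(m)}-\mu_{N_m}(A)\big)\big(\chi_{A\setminus\phi(m)}-\kappa_{N_m}(A)\big).$$
Given $N_m$, the inside and outside coordinates are independent by Lemma 15(a), and each $1_{R_e}$ depends on only one of the two. Both factors of $\xi$ are conditionally centered, so $\Pi\xi=0$. Hence
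$$\lambda(A)\le\|\chi_A-\xi\|^2=\mathbb E\big[\mu_{N_m}^2+\kappa_{N_m}^2-\mu_{N_m}^2\kappa_{N_m}^2\big]\le a_m(A)+b_m(A).\tag6$$

*Consistency.* Write $l,r$ for the children of $m$. Given $(N_m,N_l,N_r)$, the assignment is uniform on $K_{N_m}\times\mathrm{supp}(N_l)\times\mathrm{supp}(N_r)$. Therefore, suppressing the argument $A$,
$$\mu_{N_m}=\mathbb E[\mu_{N_l}\mu_{N_r}\mid N_m],\qquad\kappa_{N_l}=\mathbb E[\kappa_{N_m}\mu_{N_r}\mid N_l].$$
Jensen's inequality gives
$$a_m\le\min(a_l,a_r),\qquad b_l\le\min(b_m,a_r),\qquad b_r\le\min(b_m,a_l).\tag7$$
Let $I_m$ be the span of the sets $B\subseteq\phi(m)$ with $a_m(B)\ge\epsilon/2$. Let $O_m$ be the span of the sets $B\subseteq\mathbf V\setminus\phi(m)$ with $b_m(B)\ge\epsilon/2$. Both are trivial at the root, which has full support. Applying (7) to the generators gives the three inclusions of Definition 13. Call the resulting architecture $\mathcal L$.

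*Width.* Choose bases of $I_m$ and $O_m$ among their generators. The union of the two bases is linearly independent. Apply Lemma 16 to each event $R_{N_m}$ and average:
$$\frac\epsilon2(\dim I_m+\dim O_m)\le2\,\mathbb E\log\frac1{U(R_{N_m})}\le2\log W.$$
The width of $\mathcal L$ is thus at most $W^{(4\log2)/\epsilon}\le W^{3/\epsilon}$.

*Visible sets.* Suppose $\lambda(A)\ge\epsilon$, so that $A\ne\emptyset$. By (6), every $m$ satisfies $A\cap\phi(m)\in I_m$ or $A\setminus\phi(m)\in O_m$. The root satisfies the second condition. Descend through children that satisfy it for as long as possible, and let $m$ be the last node reached.

If $m$ is internal, both children satisfy the first condition, so $A\in O_m\oplus I_l\oplus I_r$. If $m$ is a leaf, then $A$ is an element of $O_m$, possibly together with the leaf's variable. In $\mathcal L$, the trace of an assignment passes through the nodes labelled by its own parities. In either case, $\chi_A$ is therefore a function of the sum edge taken at $m$, and has visibility $1$ in $\mathcal L$.

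*Gain.* Let $\rho=P/U$ have Fourier coefficients $\hat\rho(A)$. Averaging over recodings removes all cross terms:
$$\mathbb E_{\mathbf u}\|\Pi_{\mathcal A}(P^{\mathbf u}/U)\|^2=\sum_{A\ne\emptyset}\hat\rho(A)^2\lambda(A)\le\|\Pi_{\mathcal L}\rho\|^2+\epsilon\|\rho-1\|^2.$$
Taylor's theorem for $s\log s$ gives $\|\rho-1\|^2\le2\rho_+\mathrm{KL}(P\|U)$. Applying Proposition 5 to $\mathcal A$ and to $\mathcal L$ finishes the proof. □
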